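\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\relu}{ReLU}
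\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Rad}{Rad}
\newcommand{\toproof}[1]{\hyperref[proof:#1]{\textnormal{\footnotesize\textsf{[proof $\to$]}}}}
\newenvironment{proofof}[2]{\phantomsection\label{proof:#2}\begin{proof}[Proof of #1~\textup{\ref{#2}}]}{\end{proof}}

\title[The kink-count law at arbitrary depth]{The kink-count law of robustness at arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shmalo proved that a two-layer ReLU network which fits $n$ noisy labels on $\mathbb S^{d-1}$ and has $k$ distinct kink hyperplanes has Lipschitz constant at least $\sqrt{n/k}$, up to a logarithm. The kink count makes sense for every continuous piecewise-linear function. We ask which law it obeys when depth, width and weights are all unrestricted.

For random signs and $d\log^4n\le n\le e^{cd}$ we determine that law up to absolute constants. No function with at most $c\log^2n$ kink hyperplanes fits the data. For $k\ge C\log^2n$, the least Lipschitz constant of a fitting function with at most $k$ kink hyperplanes has order
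\[
\max\Bigl\{1,\ \sqrt{\frac{d\log n}{k}}\Bigr\}.
\]
Robust interpolation thus takes $\Theta(d\log n)$ kink hyperplanes at every depth from three on, against nearly $n$ at depth two.

The lower bounds come from incidence geometry. The coefficient of a kink can change only where three kink hyperplanes share a flat of codimension two, and the quantitative Sylvester--Gallai theorem confines configurations rich in such triples to few dimensions. The same argument shows that the continuous piecewise-linear functions on an arrangement of $k$ hyperplanes, which may have $2^k$ cells, form a space of dimension at most $d+e^{O(\sqrt k)}$. The order of the exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A law of robustness says how complex a function must be in order to fit noise with a small Lipschitz constant. Bubeck, Li and Nagaraj \cite{BLN} conjectured that a two-layer network of width $m$ fitting $n$ random labels has Lipschitz constant at least $c\sqrt{n/m}$. Bubeck and Sellke \cite{BS} proved the bound $\sqrt{nd/p}$, up to logarithms, for Lipschitz-parameterized classes with $p$ parameters of polynomial size. Later work treats other covariate distributions \cite{WHZ,Peter} and classifiers \cite{vB}.

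Shmalo \cite{Sh} removed the weight bound for two-layer piecewise-linear networks, and found that the width can be replaced by a property of the function itself. If $k(f)$ is the number of distinct hyperplanes on which $f$ has a kink, then \cite[Theorem~1.5]{Sh} gives, for fitting two-layer networks with $k(f)\le n$,
\begin{equation}\label{eq:sh}
\Lip(f)\gtrsim\sqrt{\frac{n}{(k(f)+1)\log(nd)}}.
\end{equation}
Neither side of \eqref{eq:sh} mentions an architecture.

\begin{question}\label{q}
What is the least Lipschitz constant of a continuous piecewise-linear function, not necessarily a two-layer network, that fits $n$ noisy labels and has $k$ kink hyperplanes?
\end{question}

These functions are exactly the ReLU networks \cite{ABMM}, and by a recent theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{BHRSY} each of them is a three-layer network. Counting parameters does not answer the question, because $O(\log^2n)$ hyperplanes already support a linear space of dimension larger than $n^2$. One bound is easy. A function with $k$ kink hyperplanes depends on at most $k+1$ linear forms, so the projection argument of \cite{BLN} and \cite[Section~8]{Sh} gives $(k+1)\Lip^2\gtrsim\min(n,d)$. For $n\gg d$ this leaves the whole range between $d$ and $n$.

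We show that the answer is $d\log n$. Beyond depth two the sample size survives only as a logarithm, and that logarithm cannot be removed. For $n=e^{cd}$, robust interpolation needs $\Theta(d^2)$ kink hyperplanes, where projection gives $d$ and two-layer networks need exponentially many. We know of no earlier work on Question~\ref{q} outside the two-layer class.

\subsection{Standing notation and conventions}
\begin{itemize}
\item An \emph{arrangement} $\AAA$ is a finite set of affine hyperplanes in $\R^d$. For a nonempty open convex set $\Omega$, $S_\Omega(\AAA)$ is the linear space of continuous functions on $\Omega$ that are affine on each component (\emph{cell}) of $\Omega\setminus\bigcup\AAA$.
\item $\PL_k$ consists of the continuous functions on the closed unit ball that lie in $S_\Omega(\AAA)$, with $\Omega$ the open unit ball, for some arrangement of $k$ hyperplanes. We put $\PL=\bigcup_k\PL_k$ and $k(f)=\min\{k:f\in\PL_k\}$. For two-layer networks this is the count used in \cite{Sh}.
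\item $\Lip(f)$ is the Euclidean Lipschitz constant of $f$ on $\Sd$ alone.
\item The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i$ uniform on $\Sd$, $d\ge3$, $y_i\in[-1,1]$ and $\sigma^2=\EE\Var(y\mid x)$. Given $\eps\in(0,\sigma^2]$, a function \emph{fits} if $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\eps$.
\item The letters $c,C$, with or without subscripts, denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\clip(t)=\max(-1,\min(1,t))$.
\item Since $C(\Sd)$ is separable, suprema of empirical averages over a class may be taken over a countable dense subclass.
\end{itemize}
Our bounds involve the effective sample size
\[
n_*:=\max\Bigl\{\min(n,d),\ \min\Bigl(d\log n,\ \frac{n}{\log^3n}\Bigr)\Bigr\}.
\]
For $n\ge3$ we have $n_*\le n$. Moreover $n_*=n$ if $n\le d$, and $n_*=d\log n$ if $n\ge d\log^4n$.

\subsection{The result}
In the next two theorems, $c_0$ is small, $C_0$ is large, $\delta\in(0,1)$, and $n\ge C_0\eps^{-2}\log(8n/\delta)$.

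\begin{theorem}[Kink-count law at arbitrary depth]\label{thm:main}
With probability at least $1-\delta$, every fitting $f\in\PL$ satisfies
\[
\Lip(f)\ge c_0\,\eps\,\max\Bigl\{1,\ \sqrt{\frac{n_*}{k(f)+1}}\Bigr\}.
\]
\end{theorem}
\toproof{thm:main}

\begin{theorem}[Kinks needed to fit at all]\label{thm:threshold}
If also $n\ge d\log^4n$, then with probability at least $1-\delta$ every fitting $f\in\PL$, whatever its Lipschitz constant, satisfies $k(f)+1\ge c_0\eps^2\log^2n$.
\end{theorem}
\toproof{thm:threshold}

One explicit construction, Proposition~\ref{prop:upper}, matches both bounds.

\begin{corollary}[The optimal Lipschitz constant]\label{cor:sharp}
Let the labels be uniform signs independent of the $x_i$, and let $n\ge C$ and $d\log^4n\le n\le e^{cd}$. Let $L^*(k)$ be the infimum of $\Lip(f)$ over all $f\in\PL_k$ with $f(x_i)=y_i$ for every $i$. With probability at least $1-3/n$, simultaneously for all $k$,
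\[
L^*(k)=\infty\quad\text{if }k\le c\log^2n,
\qquad
L^*(k)\asymp\max\Bigl\{1,\sqrt{\frac{d\log n}{k}}\Bigr\}\quad\text{if }k\ge C\log^2n.
\]
The same holds if interpolation is relaxed to mean squared error at most $1/2$.
\end{corollary}
\toproof{cor:sharp}

The square in $\log^2n$ has a deterministic source.

\begin{theorem}[Dimension of the space of an arrangement]\label{thm:dim}
For every arrangement $\AAA$ of $k$ hyperplanes in $\R^d$ and every nonempty open convex $\Omega$,
\[
\dim S_\Omega(\AAA)\le d+1+k\,e^{5\sqrt k}.
\]
If $d\ge\sqrt k$, some arrangement of $k$ hyperplanes has $\dim S_\Omega(\AAA)\ge3^{\lfloor\sqrt k\rfloor}$.
\end{theorem}
\toproof{thm:dim}

\subsection{Guide to the results}
All proofs are collected in Appendix~\ref{app}.
\begin{itemize}
\item \ref{lem:cross}, \ref{lem:canon} --- a two-layer formula with variable coefficients for every function in $\PL$.
\item \ref{lem:peel}, \ref{prop:rigid} --- outside a small subspace, the coefficients have few degrees of freedom.
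\item \ref{cor:bump} --- a compactly supported function has $\Omega(d^2)$ kink hyperplanes.
\item \ref{lem:charts}, \ref{prop:entropy} --- entropy of the gradients, uniformly over arrangements.
\item \ref{lem:noise}, \ref{lem:grad}, \ref{thm:rad} --- from fitting to Rademacher averages, and from values to gradients.
\item \ref{prop:upper} --- the matching interpolant.
\end{itemize}

\subsection{The idea of the proof}
In a two-layer network a kink has one coefficient along its entire hyperplane, and the rigidity lemma of \cite{Sh} bounds that number. In a deeper network the coefficient varies along the hyperplane. It cannot change where the hyperplane crosses just one other, because two independent normals cannot balance each other. It changes only where three or more hyperplanes pass through a common flat of codimension two. Dually, three points must be collinear.

Fix $r$, and delete one at a time the dual points that have fewer than $r$ collinear partners. Each deletion accounts for $2^{O(r)}$ degrees of freedom. By the quantitative Sylvester--Gallai theorem \cite{BDWY,DSW}, the points that remain span a subspace $U$ of dimension $O(k/r)$. The gradient of an $L$-Lipschitz function therefore has two parts. The part in $U$ may be arbitrarily complicated, but its correlation with noise is $O(L\sqrt{k/(rd)})$ when $n\ge d$. The part orthogonal to $U$ has about $k(d+4^r)$ parameters. With $4^r\approx\sqrt n$ the first part dominates, and fitting forces $kL^2\gtrsim d\log n$.

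Several ingredients are classical. The balance at a crossing is the conformality condition of spline theory; see Chui and Wang \cite{CW}. For graphic arrangements, the dimension of the space of homogeneous piecewise-linear functions is a clique count, by Padrol, Pilaud and Poullot \cite{PPP}; this is the closest precedent we know for Theorem~\ref{thm:dim}. Using Sylvester--Gallai theorems to limit cancellation goes back to work on depth-three arithmetic circuits \cite{DS,KS}. We count sign patterns as in Goldberg and Jerrum \cite{GJ}, and we pass from values to gradients by a spherical form of the Maurey--Pisier rotation argument \cite{Pisier}.

\section{The canonical form}\label{sec:canon}

Fix a nonempty open convex $\Omega$, an arrangement $\AAA=\{H_1,\dots,H_k\}$, and a base point $o\in\Omega$ on none of the hyperplanes. There are distinct nonzero vectors $w_a$ with
\[
H_a=\{\ell_a=0\},\qquad \ell_a(x)=\inn{w_a}{x-o}-1.
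\]
A \emph{line} is a maximal set $X\subset[k]$, $|X|\ge2$, for which the points $w_a$, $a\in X$, are collinear. It is \emph{special} if $|X|\ge3$. Let $\eta_X=w_b-w_a$, where $a<b$ are its two least indices, and let $F_X=\bigcap_{a\in X}H_a$.

Evaluating at $o$ shows that $\ell_b$ is a linear combination of $\ell_a$ and $\ell_{a'}$ exactly when $w_b$ is an affine combination of $w_a$ and $w_{a'}$. Hence $F_X=H_a\cap H_{a'}$ for any two distinct $a,a'\in X$. If $F_X\ne\emptyset$, then $w_a,w_{a'}$ are linearly independent, and $H_b\supset F_X$ only for $b\in X$. A point of $H_a\cap\Omega$ is a \emph{regular point of $H_a$} if it lies on no other hyperplane. A point of $F_X\cap\Omega$ is a \emph{regular point of $F_X$} if it lies on no $H_b$ with $b\notin X$.

Let $f\in S_\Omega(\AAA)$. At a regular point $p$ of $H_a$, continuity shows that the affine piece of $f$ on the side $\ell_a>0$ exceeds the piece on the other side by $\alpha_a(p)\,\ell_a$, for a scalar $\alpha_a(p)$ that is locally constant in $p$. Near a regular point $p$ of $F_X$, each $H_a$ with $a\in X$ is split into two halves by the sign of $\inn{\eta_X}{x-o}$. Let $\Delta_a(p)$ be the value of $\alpha_a$ on the positive half minus its value on the negative half.

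\begin{lemma}[Balance at a crossing]\label{lem:cross}
For every line $X$ and every regular point $p$ of $F_X$, we have $\sum_{a\in X}\Delta_a(p)\,w_a=0$.
\end{lemma}
\toproof{lem:cross}

From each special line through $a$ take the least index other than $a$, and call the set of these representatives $N(a)$. Put
\[
\chi_a(x)=\bigl(\sign(\ell_b(x)-\ell_a(x))\bigr)_{b\in N(a)}.
\]
Call $x$ \emph{generic} if the numbers $0,\ell_1(x),\dots,\ell_k(x)$ are distinct.

\begin{lemma}[Canonical form]\label{lem:canon}
At regular points $p$ of $H_a$, the coefficient $\alpha_a(p)$ depends only on $\chi_a(p)$. Regard $\alpha_a$ as a function on $\{\pm1\}^{N(a)}$, equal to zero on the patterns that do not occur. Then there are $v\in\R^d$ and $v_0\in\R$ such that, at every generic $x\in\Omega$,
\begin{equation}\label{eq:canon}
\begin{aligned}
f(x)&=v_0+\inn vx+\sum_a\alpha_a(\chi_a(x))\,\relu(\ell_a(x)),\\
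\nabla f(x)&=v+\sum_{a:\,\ell_a(x)>0}\alpha_a(\chi_a(x))\,w_a.
\end{aligned}
\end{equation}
\end{lemma}
\toproof{lem:canon}

For $f\in\PL_k$, both formulas extend by continuity to generic points of $\Sd$.

\begin{remark}
If there is no special line, every $\alpha_a$ is constant and $f$ is a two-layer network. All that depth adds is carried by collinear triples.
\end{remark}

\section{Rigidity}\label{sec:rigid}

The \emph{degree} of a point $w$ in a finite set $W\subset\R^d$ is the number of $w'\in W\setminus\{w\}$ such that the line through $w$ and $w'$ contains a third point of $W$. We use the following result, which sharpens a bound of Barak, Dvir, Wigderson and Yehudayoff \cite{BDWY}.

\begin{theorem}[Dvir--Saraf--Wigderson \cite{DSW}]\label{thm:sg}
If every point of a nonempty finite set $W\subset\R^d$ has degree at least $r\ge1$, then the affine hull of $W$ has dimension at most $12|W|/r$.
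\end{theorem}

\subsection{The coefficients outside a subspace}
Let $U$ be the linear span of some of the $w_a$, let $P$ be the orthogonal projector onto $U$, and put $\bar w_a=w_a-Pw_a$. The index $a$ is \emph{outer} if $\bar w_a\ne0$. Consider unknowns $\alpha_a(\chi)$, for $a$ outer and $\chi\in\{\pm1\}^{N(a)}$, subject to:
\begin{itemize}
\item[(E1)] $\alpha_a(\chi)=0$ if $\chi$ occurs at no regular point of $H_a$;
\item[(E2)] $\sum_{a\in X\text{ outer}}\Delta_a(p)\,\bar w_a=0$ for each special line $X$ and each regular point $p$ of $F_X$.
\end{itemize}
In (E2), $\Delta_a(p)$ is the difference of the two unknowns attached to the halves of $H_a$ at $p$. Let $\mathcal E(U)$ be the solution space. By Lemmas~\ref{lem:cross} and~\ref{lem:canon}, it contains the outer coefficients of every $f\in S_\Omega(\AAA)$.

Fix any ordering of $[k]$. A special line $X$ through an outer index $a$ is \emph{free at $a$} if $F_X\ne\emptyset$ and one of the following holds:
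\begin{itemize}
\item[(F1)] $X$ contains two indices that come after $a$;
\item[(F2)] $X$ contains an outer index $b\ne a$ with $\bar w_b\in\R\bar w_a$.
\end{itemize}
Let $\nu_a$ be the number of patterns taken, at regular points of $H_a$, by the coordinates of $\chi_a$ that belong to free lines.

\begin{lemma}[Peeling]\label{lem:peel}
For every ordering, $\dim\mathcal E(U)\le\sum_{a\ \mathrm{outer}}\nu_a$.
\end{lemma}
\toproof{lem:peel}

\subsection{Choosing the subspace}
The arrangement will depend on the data. To count the possible systems (E1)--(E2), we need each equation to be determined by few signs.

\begin{definition}
$U$ is \emph{$(q,D)$-admissible} if $\dim\mathcal E(U)\le D$ and $\bigl|\bigcup_{a\in X\text{ outer}}N(a)\bigr|\le q$ for every special line $X$. In particular $|N(a)|\le q$ for each outer $a$.
\end{definition}

\begin{proposition}[Rigidity]\label{prop:rigid}
For every arrangement of $k\ge1$ hyperplanes:
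\begin{itemize}
\item[(i)] for each integer $r\ge1$ there is an $(r^3,\,k4^r)$-admissible subspace of dimension at most $16k/r$;
\item[(ii)] the subspace $\{0\}$ is $(k,\,ke^{5\sqrt k})$-admissible.
\end{itemize}
\end{proposition}
\toproof{prop:rigid}

The simplest instance of the mechanism concerns a single bump.

\begin{corollary}[Compact support]\label{cor:bump}
If $d\ge2$ and $S_{\R^d}(\AAA)$ contains a nonzero function with compact support, then $|\AAA|\ge d(d-1)/6$.
\end{corollary}
\toproof{cor:bump}

The tent over a simplex has $\binom{d+2}2$ kink hyperplanes, so the order $d^2$ is correct.

\section{Metric entropy of the gradients}\label{sec:entropy}

From now on $\Omega$ is the open unit ball and $k,q,D\ge1$ are integers; a real bound $D$ is rounded down. Collect the continuous data in
\[
\theta=(o,w_1,\dots,w_k,e_1,\dots,e_k,v,v_0,\gamma)\in\R^m,\qquad m=(2k+2)d+2.
\]
Here $e_1,\dots,e_k$ is an orthonormal basis of $U$ padded with zeros, so that $P=\sum_je_je_j^\top$, and $\gamma$ is an auxiliary number. A \emph{chart} specifies the set of outer indices, their sets $N(a)$, and a polynomial map $\Phi$ from $\R^m\times\R^D$ to the space of outer coefficients.

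\begin{lemma}[Charts]\label{lem:charts}
There is a list of at most $\exp\bigl(C(kd+D)(q+\log2k)\bigr)$ charts, of degree at most $Ck2^q$ and depending only on $d,k,q,D$, with the following property. For every arrangement of $k$ hyperplanes, base point and $(q,D)$-admissible $U$, some chart has the correct outer indices and sets $N(a)$ and satisfies $\mathcal E(U)=\Phi(\theta,\R^D)$.
\end{lemma}
\toproof{lem:charts}

For a function $f$ with an assigned subspace $U_f$, and points $u_1,\dots,u_n\in\Sd$, let $Q_{f,i}$ be the orthogonal projector onto $(U_f+\R u_i)^\perp$, and put
\[
\kappa(f)=\bigl(Q_{f,i}\nabla f(u_i)\bigr)_{i\le n}\in\R^{nd}.
\]

\begin{proposition}[Entropy]\label{prop:entropy}
Let each member $f$ of $\FF\subset\PL_k$ be given an arrangement of $k$ hyperplanes, a base point and a $(q,D)$-admissible subspace $U_f$. Suppose that the $u_i$ are generic for all these arrangements and lie in no $U_f\ne\R^d$. Put $V=C(kd+D)(q+\log(2nkd))$.
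\begin{itemize}
\item[(i)] For $0<\rho\le1$, the set $\{\kappa(f)/\|\kappa(f)\|:f\in\FF,\ \kappa(f)\ne0\}$ has a $\rho$-net of size at most $(2/\rho)^{CV}$.
\item[(ii)] If every $U_f$ is $\{0\}$, the restriction of $\FF$ to $\{u_1,\dots,u_n\}$ has pseudo-dimension at most $V$.
\end{itemize}
\end{proposition}
\toproof{prop:entropy}

\section{The probabilistic core}\label{sec:prob}

With independent uniform signs $\xi_i$, and with $\EE f$ the mean of $f$ on the sphere, write
\[
\Rad(\FF)=\EE\sup_{f\in\FF}\frac1n\sum_i\xi_if(x_i),\qquad
\Rad_0(\FF)=\Rad(\{f-\EE f:f\in\FF\}).
\]
The first lemma is the noise decomposition of \cite{BS}, combined with symmetrization as in \cite[Section~7]{Sh}.

\begin{lemma}[Noise]\label{lem:noise}
If $\FF\subset C(\Sd)$ and $\Rad(\clip\circ\FF)\le\eps/16$, then the probability that some member of $\FF$ fits is at most $3e^{-n\eps^2/512}$.
\end{lemma}
\toproof{lem:noise}

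Let $(u_i,\tau_i)_{i\le n}$ be independent uniformly random orthonormal pairs in $\R^d$, and let $\tau=(\tau_i)_i\in\R^{nd}$.

\begin{lemma}[From values to gradients]\label{lem:grad}
Let $\FF\subset\PL$ be countable. Suppose each $f\in\FF$ has $\Lip(f)\le L$ and is assigned a subspace $U_f\subset\R^d$ of dimension at most $t$. Then $\|\kappa(f)\|\le L\sqrt n$ almost surely, and
\[
\Rad_0(\FF)\le CL\sqrt{t\Bigl(\frac1n+\frac1d\Bigr)}+\frac\pi n\,\EE\sup_{f\in\FF}\inn{\kappa(f)}{\tau}.
\]
\end{lemma}
\toproof{lem:grad}

\begin{theorem}[Complexity of the kink class]\label{thm:rad}
For $n\ge16$, $1\le k\le n$ and $L>0$,
\[
\Rad_0\bigl(\{f\in\PL_k:\Lip(f)\le L\}\bigr)\le CL\sqrt{k/n_*}.
\]
\end{theorem}
\toproof{thm:rad}

\section{Sharpness and scope}\label{sec:scope}

\paragraph{The upper bound.}
We split the coordinates into blocks of length $b\asymp\log n$ and interpolate the whole sample in each block with $b^2$ hyperplanes. The tool is the signed version \cite{Qi} of the Lov\'asz extension \cite{Lovasz}. Averaging over blocks keeps the values and shortens the gradient.

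\begin{proposition}[Matching interpolant]\label{prop:upper}
Let $d\le n\le e^{cd}$. With probability at least $1-1/n$ over the $x_i$, for every $k\ge C\log^2n$ and all labels $y_i\in[-1,1]$ there is a continuous piecewise-linear $f$ on $\R^d$, with at most $k$ kink hyperplanes in all of $\R^d$, such that
\[
f(x_i)=y_i\quad(i\le n),\qquad \Lip_{\R^d}(f)\le C\max\Bigl\{1,\sqrt{\frac{d\log n}k}\Bigr\}.
\]
It is computed by a ReLU network with skip connections and $O(nk)$ units.
\end{proposition}
\toproof{prop:upper}

\paragraph{Depth.}
By \cite{BHRSY}, this interpolant is also a three-layer ReLU network, possibly a very wide one. So \eqref{eq:sh} fails at depth three, and Corollary~\ref{cor:sharp} is the law at every depth from three on. There is no conflict with laws that count parameters, since the interpolant has few kink hyperplanes but many units.

\paragraph{Continuity.}
If $n\le e^{cd}$, then with high probability $O(\log n)$ coordinate hyperplanes put the data points in distinct cells. A discontinuous piecewise-constant function can therefore interpolate with $O(\log n)$ hyperplanes. Theorem~\ref{thm:threshold} says that continuity squares this number.

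\paragraph{Small samples.}
Consider the least number of kink hyperplanes that allows interpolation of random signs with Lipschitz constant below a large absolute constant. For $C\le n\le d$ it has order $n$, by Theorem~\ref{thm:main} and the two-layer interpolant of \cite[Proposition~10.1]{Sh}. Together with Corollary~\ref{cor:sharp}, this gives the order $\min(n,d\log n)$ for all $C\le n\le e^{cd}$ outside the window $d<n<d\log^4n$. Inside that window our bounds differ by a factor of at most $C\log n$, and we have not closed the gap.

\appendix
\section{Proofs}\label{app}

We use the contraction principle \cite[Section~4.2]{LT} in the following form: if each $\varphi_i$ is $A$-Lipschitz, then $\EE\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\le A\,\EE\sup_{t\in T}\sum_i\xi_it_i$.

\subsection{Proofs for Section~\ref{sec:intro}}

\begin{proofof}{Theorem}{thm:main}
A fitting $f$ has $|f(x_i)-y_i|\le1$ for some $i$. If $\Lip(f)\le L$, this gives $|\EE f|\le2+2L$. For $1\le k\le n$ put $L_k=c_0\eps\sqrt{n_*/k}$ and
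\[
\FF_k=\{f\in\PL_k:\Lip(f)\le L_k,\ |\EE f|\le2+2L_k\}.
\]
By contraction, Theorem~\ref{thm:rad} and $L_k\le c_0\eps\sqrt n$,
\[
\Rad(\clip\circ\FF_k)\le\frac{2+2L_k}{\sqrt n}+\Rad_0(\FF_k)\le\frac2{\sqrt n}+Cc_0\eps\le\frac\eps{16}.
\]
Define $\FF_\infty$ in the same way from $\PL$ and $L_\infty=c_0\eps$. Its members satisfy $|f-\EE f|\le2c_0\eps$ on the sphere, so the same estimate holds.

By Lemma~\ref{lem:noise}, outside an event of probability $3(n+1)e^{-n\eps^2/512}\le\delta$, none of these classes contains a fitting function. Every fitting $f$ then has $\Lip(f)>c_0\eps$, and also $\Lip(f)>L_{k(f)+1}$ if $k(f)+1\le n$. If $k(f)+1>n$, the maximum in the statement equals $1$.
\end{proofof}

\begin{proofof}{Theorem}{thm:threshold}
Let $k=\lfloor c_0\eps^2\log^2n\rfloor$. We may assume $k\ge1$, and we show that no member of $\PL_k$ fits. Take a countable dense subclass. Almost surely the $x_i$ are generic for all of its members. By Propositions~\ref{prop:rigid}(ii) and~\ref{prop:entropy}(ii), its pseudo-dimension on the sample is at most
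\[
V=Ck\bigl(d+e^{5\sqrt k}\bigr)\bigl(k+\log(2nkd)\bigr)
\le Cc_0\eps^2(d+\sqrt n)\log^4n\le Cc_0\eps^2n,
\]
provided $c_0\le1/100$. Clipping is monotone and so does not increase pseudo-dimension. A $[-1,1]$-valued class of pseudo-dimension $V$ has Rademacher average at most $C\sqrt{V/n}$, by Haussler's packing bound \cite{Haussler} and Dudley's integral \cite[Theorem~8.1.3]{Ver}. This is at most $\eps/16$ for small $c_0$, and Lemma~\ref{lem:noise} applies.
\end{proofof}

\begin{proofof}{Corollary}{cor:sharp}
Here $\sigma^2=1$. Apply Theorems~\ref{thm:main} and~\ref{thm:threshold} with $\eps=1/2$ and $\delta=1/n$, noting that $n_*=d\log n$. Proposition~\ref{prop:upper} gives the upper bound.
\end{proofof}

\begin{proofof}{Theorem}{thm:dim}
By \eqref{eq:canon}, the linear map $f\mapsto(v_0,v,\alpha)\in\R^{d+1}\times\mathcal E(\{0\})$ is injective. Proposition~\ref{prop:rigid}(ii) gives the upper bound.

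For the lower bound let $b=\lfloor\sqrt k\rfloor$, and translate so that $0\in\Omega$. For $G:\{-1,0,1\}^b\to\R$ with $G(0)=0$, define on $\R^b$
\begin{equation}\label{eq:lovasz}
\widehat G(z)=\int_0^\infty G(z^t)\,dt,\qquad z^t_j=\sign(z_j)\,\mathbf 1\{|z_j|>t\}.
\end{equation}
This function is continuous and positively homogeneous, and it equals $G$ on $\{-1,0,1\}^b$. Suppose $|z_{j_1}|>\dots>|z_{j_b}|>0$, and let $s^l$ agree with $\sign z$ on $j_1,\dots,j_l$ and vanish elsewhere. Then
\begin{equation}\label{eq:chain}
\widehat G(z)=\sum_{l=1}^b|z_{j_l}|\,\bigl(G(s^l)-G(s^{l-1})\bigr).
\end{equation}
So $\widehat G$ is linear on the cells of the $b^2$ hyperplanes $z_j=0$ and $z_j=\pm z_{j'}$. As functions of the first $b$ coordinates, the $\widehat G$ and the constants span a space of dimension $3^b$ on $\Omega$. Add $k-b^2$ further hyperplanes arbitrarily.
\end{proofof}

\subsection{Proofs for Section~\ref{sec:canon}}

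\begin{proofof}{Lemma}{lem:cross}
We have $\inn{w_a}{p-o}=1$ for $a\in X$, and hence $\inn{\eta_X}{p-o}=0$. For $0<h'\ll h\ll1$, consider the two segments
\[
o+\lambda(p\pm h'\eta_X-o),\qquad 1-h\le\lambda\le1+h.
\]
They lie in a ball about $p$ that is contained in $\Omega$ and meets no $H_b$ with $b\notin X$. Along them, $\ell_a=\lambda(1\pm h'\inn{w_a}{\eta_X})-1$ passes from negative to positive for every $a\in X$. So the segments start in a common cell and end in a common cell. One crosses each $H_a$ in its positive half and the other in its negative half, always at a regular point. The total change of $\nabla f$ is the same along both, which is the stated identity.
\end{proofof}

\begin{proofof}{Lemma}{lem:canon}
Let $p,p'$ be regular points of $H_a$ with $\chi_a(p)=\chi_a(p')$. The nonregular points of the flats $F_X$, $X\ni a$, lie in finitely many flats of codimension at least two in $H_a$. After a small perturbation within $H_a$, the segment $[p,p']$ therefore meets these $F_X$ only in finitely many regular points. On $H_a$ we have $\chi_a=(\sign\ell_b)_{b\in N(a)}$, and these signs are constant along the segment. So the segment meets no $F_X$ with $X$ special. At a crossing with $X=\{a,b\}$, Lemma~\ref{lem:cross} and the independence of $w_a,w_b$ give $\Delta_a=0$. Hence $\alpha_a(p)=\alpha_a(p')$.

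Let $v_0+\inn vx$ be the affine piece at $o$, and let $x$ be generic. The segment $[o,x]$ meets $H_a$ exactly when $\ell_a(x)>0$. It does so at $p=o+(x-o)/(1+\ell_a(x))$, where
\[
\ell_b(p)=\frac{\ell_b(x)-\ell_a(x)}{1+\ell_a(x)}.
\]
Thus $p$ is regular and $\chi_a(p)=\chi_a(x)$. Adding the changes of the affine piece along the segment gives \eqref{eq:canon}.
\end{proofof}

\subsection{Proofs for Section~\ref{sec:rigid}}

\begin{proofof}{Lemma}{lem:peel}
For outer $a$, let $\mathcal E_a$ be the space of solutions with $\alpha_{a'}=0$ for every outer $a'$ before $a$. The kernel of the map $\alpha\mapsto\alpha_a$ on $\mathcal E_a$ is the next space in this chain, or zero if $a$ is the last outer index. It suffices to show that the image has dimension at most $\nu_a$.

Take $\alpha\in\mathcal E_a$, a special line $X\ni a$ that is not free at $a$, and a regular point $p$ of $F_X$. The terms of (E2) with index before $a$ vanish. Since (F1) fails, at most one term has an index $b$ after $a$. Since (F2) fails, $\bar w_a$ and $\bar w_b$ are then independent. Hence $\Delta_a(p)=0$.

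Now take two regular points of $H_a$ whose patterns agree on the free lines, and join them by a segment as in the proof of Lemma~\ref{lem:canon}. The pattern changes only across special lines that are not free, and there $\alpha_a$ does not change. So, on the patterns that occur, $\alpha_a$ depends only on the free coordinates. On the other patterns it vanishes by (E1).
\end{proofof}

\begin{proofof}{Proposition}{prop:rigid}
We identify each index $a$ with the point $w_a$.

(i) \emph{Step 1 (the core).} As long as some point has degree less than $r$ in the current set, delete it. Order $[k]$ by deletion time, with the surviving set $K$ last. If $K\ne\emptyset$, then $k>r$, and Theorem~\ref{thm:sg} shows that the linear span of $K$ has dimension at most $12k/r+1\le13k/r$.

\emph{Step 2 (points on many lines).} Let $\mathcal X$ be the set of special lines of the original configuration that contain a deleted point. A line $X\in\mathcal X$ is intact until its first point $a$ is deleted, and at that moment it contributes $|X|-1$ to the degree of $a$, which is less than $r$. Therefore
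\[
|X|\le r\quad(X\in\mathcal X),\qquad \sum_{X\in\mathcal X}|X|\le2\sum_{X\in\mathcal X}(|X|-1)\le2kr.
\]
So at most $2k/r$ deleted points lie on more than $r^2$ special lines. Let $U$ be the span of these points and $K$. Its dimension is at most $15k/r$.

\emph{Step 3 (parallel classes).} Suppose that for some outer $a$ there are at least $r$ outer indices $b$ with $\bar w_b\in\R\bar w_a$. Replace $U$ by $U+\R w_a$, and repeat while this is possible. Each step raises the dimension by one and removes at least $r$ outer indices. At the end $\dim U\le16k/r$.

\emph{Step 4 (admissibility).} Every outer index was deleted and lies on at most $r^2$ special lines, and every special line through it has at most $r$ points. So we may take $q=r^3$. A line satisfying (F1) contributes to the degree of $a$ at its deletion, so there are fewer than $r$ such lines. By Step~3, fewer than $r$ lines satisfy (F2). Hence $\nu_a\le2^{2r}$, and Lemma~\ref{lem:peel} gives $\dim\mathcal E(U)\le k4^r$.

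(ii) Clearly we may take $q=k$. For $U=\{0\}$, condition (F2) never holds, because $F_X\ne\emptyset$ makes the normals in $X$ pairwise independent. Order the points by repeatedly deleting one of minimum degree. Let $r_a$ be the degree of $a$ in the set $W_a$ from which it is deleted. If $r_a=0$, then $\nu_a\le1$.

Otherwise the number $s$ of free lines is at most $r_a/2$. Their directions $\eta_X$ are parallel to the affine hull of $W_a$, so by Theorem~\ref{thm:sg} they span a space of dimension $t\le12k/r_a$. The coordinate of $\chi_a$ that belongs to $X$ is, up to a fixed sign, the sign of $\inn{\eta_X}{x-o}$. Since $s$ hyperplanes cut $\R^t$ into at most $\sum_{j\le t}\binom sj$ cells, and $t\le s$, we get for $s\ge1$
\[
\nu_a\le(es/t)^t\le e^{2\sqrt{st}}\le e^{2\sqrt{6k}}\le e^{5\sqrt k}.
\]
The second inequality is $1+\log z\le2\sqrt z$. For $s=0$ we have $\nu_a\le1$. Lemma~\ref{lem:peel} completes the proof.
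\end{proofof}

\begin{proofof}{Corollary}{cor:bump}
Discard every hyperplane on which $\alpha_a$ vanishes identically, and let $k$ be the number that remain. On each of them, a pattern $\chi$ with $\alpha_a(\chi)\ne0$ defines a nonempty open polyhedron in $H_a\cong\R^{d-1}$ that lies in the support of $f$. This polyhedron is bounded, so $|N(a)|\ge d$, and $w_a$ has degree at least $2d$.

The $w_a$ span $\R^d$. Otherwise $f$ would be affine, hence zero, on almost every line parallel to some fixed direction. Theorem~\ref{thm:sg} now gives $d-1\le12k/(2d)$.
\end{proofof}

\subsection{Proofs for Section~\ref{sec:entropy}}

We use the sign-pattern bound \cite{Warren,PR}: $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $m$ variables realize at most $(Cs\Delta)^m$ sign vectors in $\{-1,0,1\}^s$.

\begin{proofof}{Lemma}{lem:charts}
\emph{Step 1 (incidences).} Consider the polynomials $\|\bar w_a\|^2$, the Gram determinants of the pairs $(w_b-w_a,w_{b'}-w_a)$, and the products $\inn{w_b-w_a}{w_{b'}-w_{a'}}$. Their signs determine the outer indices, the lines, the sets $N(a)$, and the order of the points of each line in the direction $\eta_X$. There are at most $(Ck^4)^m$ possibilities. Fix one.

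\emph{Step 2 (which equations occur).} The equations (E1) for $a$ are determined by the sign vectors that $(\ell_b)_{b\in J}$ attains in $\Omega$, where $J=\{a\}\cup N(a)$. The equations (E2) for $X$ are determined in the same way, with $J$ consisting of two indices of $X$ together with $\bigcup_{a\in X\text{ outer}}N(a)\setminus X$. Indeed, a point of $H_a$ or $F_X$ with prescribed strict signs can be moved to a regular point with the same signs, and Step~1 then identifies the two unknowns in each $\Delta_a$. There are at most $2k^2$ sets $J$, each of size at most $q+2$.

For the given arrangement choose $\gamma>0$ so small that every attained sign vector $\zeta\in\{-1,0,1\}^J$ is attained in $\Omega$ at a point of
\[
\Pi_\zeta=\{x:\ \ell_b(x)=0\text{ if }\zeta_b=0,\quad \zeta_b\ell_b(x)\ge\gamma\text{ otherwise}\}.
\]
The point of least norm of a nonempty polyhedron is the least-norm solution of a linearly independent set of its tight constraints. So $\zeta$ is attained if and only if, for some $I\subset J$ with $(w_b)_{b\in I}$ independent, the least-norm solution of $\ell_b=\zeta_b\gamma$ $(b\in I)$ lies in $\Pi_\zeta$ and has norm less than one. By Cramer's rule for the Gram matrix of $(w_b)_{b\in I}$, this is decided by the signs of $O(q)$ polynomials in $\theta$ of degree $O(q)$. Over all $J$, $\zeta$ and $I$ there are at most $k^2C^q$ polynomials. Steps~1 and~2 together therefore leave at most $\exp(Cm(q+\log2k))$ possibilities. Fix one.

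\emph{Step 3 (the kernel).} The system now reads $A(\theta)\alpha=0$, where $A$ is a fixed matrix of polynomials of degree at most three with $M\le k2^q$ columns. Let $j=\dim\ker A(\theta)\le D$. If $j=0$, take $\Phi=0$. Otherwise let $B_j(\theta)$ be the coefficient of $z^{j-1}$ in the adjugate of $zI+A(\theta)^\top A(\theta)$. Its entries are polynomials of degree at most $6M$.

Diagonalizing $A^\top A$ shows that $B_j(\theta)$ is the orthogonal projector onto the kernel, multiplied by the product of the nonzero eigenvalues. Hence some $j$ of its columns span the kernel. Let $\Phi(\theta,\beta)$ be the combination of these columns with coefficients $\beta_1,\dots,\beta_j$. There are at most $(M+1)^D$ choices of $j$ and the columns, which gives the stated count.
\end{proofof}

\begin{proofof}{Proposition}{prop:entropy}
We may assume $D\le k2^q$, since that bounds the number of unknowns. Sort the members of $\FF$ by their chart and by the signs of all $\ell_a(u_i)$ and $\ell_b(u_i)-\ell_a(u_i)$. These are at most $nk^2$ quadratic polynomials in $\theta$, so there are at most $\exp\bigl(C(kd+D)(q+\log2nk)\bigr)$ groups.

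(i) If $U_f=\R^d$, then $\kappa(f)=0$. Otherwise $\bar u_i=u_i-Pu_i$ is nonzero and
\[
Q_{f,i}=I-P-\bar u_i\bar u_i^\top/\|\bar u_i\|^2.
\]
This projector kills the terms of $\nabla f$ in \eqref{eq:canon} whose index is not outer. Within a group, the positive multiple $\kappa(f)\prod_i\|\bar u_i\|^2$ of $\kappa(f)$ is therefore a fixed polynomial map of $(\theta,\beta)$, of degree at most $C(n+k2^q)$.

Suppose the halfspaces $\{g\in\R^{nd}:\inn g{\kappa(f)}>0\}$ shatter $s$ points. The sign-pattern bound gives
\begin{equation}\label{eq:shatter}
2^s\le\exp\bigl(C(kd+D)(q+\log2nk)\bigr)\,\bigl(Cs(n+k2^q)\bigr)^{m+D}.
\end{equation}
Since $m\le6kd$ and $\log(m+D)\le C(q+\log2kd)$, this forces $s\le V$.

For a standard Gaussian $g$, the halfspaces with unit normals $z,z'$ disagree with probability $\angle(z,z')/\pi\ge\|z-z'\|/\pi$. By \cite{Haussler}, a family of VC dimension at most $V$ whose members pairwise disagree with probability at least $h$ has size at most $e(V+1)(2e/h)^V$. So a maximal $\rho$-separated set of the normalized vectors has size at most $(2/\rho)^{CV}$, and it is a $\rho$-net.

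(ii) Now every index is outer. Within a group, \eqref{eq:canon} expresses each $f(u_i)$ as a fixed polynomial in $(\theta,\beta)$ of degree at most $Ck2^q$. If $s$ of the points are shattered at given thresholds, then \eqref{eq:shatter} holds again.
\end{proofof}

\subsection{Proofs for Section~\ref{sec:prob}}

\begin{proofof}{Lemma}{lem:noise}
Let $g(x)=\EE[y\mid x]$ and $z_i=y_i-g(x_i)$. By Hoeffding's inequality, outside an event of probability $2e^{-n\eps^2/288}$,
\[
\frac1n\sum_iz_i^2\ge\sigma^2-\frac\eps6,\qquad \frac1n\sum_iz_ig(x_i)\ge-\frac\eps6.
\]
If $f$ fits, so does $h=\clip\circ f$. Since $(h(x_i)-y_i)^2\ge z_i^2-2z_ih(x_i)+2z_ig(x_i)$, the two inequalities then give
\[
Z:=\sup_{f\in\FF}\frac1n\sum_iz_i\clip(f(x_i))\ge\frac\eps4.
\]
Let $y_i'$ be a conditionally independent copy of $y_i$ given $x_i$. The differences $y_i-y_i'$ are conditionally symmetric and bounded by $2$. Jensen's inequality and contraction give $\EE Z\le2\Rad(\clip\circ\FF)\le\eps/8$. Changing one pair $(x_i,y_i)$ changes $Z$ by at most $4/n$, so the bounded-differences inequality gives $\PP(Z\ge\eps/4)\le e^{-n\eps^2/512}$.
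\end{proofof}

\begin{proofof}{Lemma}{lem:grad}
\emph{Step 1 (rotation).} Let $(x_i')$ be an independent copy of $(x_i)$. By Jensen's inequality and the symmetry that exchanges $x_i$ and $x_i'$,
\[
n\Rad_0(\FF)\le\EE\sup_f\sum_i\bigl(f(x_i')-f(x_i)\bigr).
\]
Let $\Gamma_i$ be the unit-speed geodesic from $x_i$ to $x_i'$, of length $\vartheta_i\in[0,\pi]$. For fixed $s\in[0,1]$, rotation invariance shows that $(\Gamma_i(s\vartheta_i),\Gamma_i'(s\vartheta_i))$ is a uniform orthonormal pair independent of $\vartheta_i$. Since $\FF$ is countable, almost surely every $f\in\FF$ satisfies
\[
f(x_i')-f(x_i)=\int_0^1\vartheta_i\inn{\nabla f(\Gamma_i(s\vartheta_i))}{\Gamma_i'(s\vartheta_i)}\,ds.
\]
Move the supremum and the expectation inside the integral. Each $\tau_i$ is symmetric given $u_i$, so contraction removes the factors $\vartheta_i$:
\[
n\Rad_0(\FF)\le\pi\,\EE\sup_f\sum_i\inn{\nabla f(u_i)}{\tau_i}.
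\]

\emph{Step 2 (splitting the gradient).} Fix $f$ and $i$, write $Q=Q_{f,i}$, and let $P$ project onto $U_f$. The tangential gradient $g$ of $f$ at $u_i$ has norm at most $L$, and $Qg=Q\nabla f(u_i)$. This gives $\|\kappa(f)\|\le L\sqrt n$ and
\[
\inn{\nabla f(u_i)}{\tau_i}=\inn g{\tau_i}\le\inn{Q\nabla f(u_i)}{\tau_i}+L\|(I-Q)\tau_i\|.
\]
Suppose $u_i\notin U_f$. Using $\inn{u_i}{\tau_i}=0$,
\[
\|(I-Q)\tau_i\|^2=\|P\tau_i\|^2+\frac{\inn{Pu_i}{P\tau_i}^2}{1-\|Pu_i\|^2}\le\frac{\|P\tau_i\|^2}{1-\|Pu_i\|^2}.
\]
The left side is at most one, so $\|(I-Q)\tau_i\|^2\le\|P\tau_i\|^2+\|Pu_i\|^2$. This also holds if $u_i\in U_f$. Summing over $i$, uniformly in $f$,
\[
\sum_i\|(I-Q_{f,i})\tau_i\|^2\le t\,\Bigl\|\sum_i\tau_i\tau_i^\top\Bigr\|_{\rm op}+t\,\Bigl\|\sum_iu_iu_i^\top\Bigr\|_{\rm op}.
\]
Each operator norm has expectation at most $C(1+n/d)$ \cite[Theorem~4.6.1]{Ver}. The Cauchy--Schwarz and Jensen inequalities finish the proof.
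\end{proofof}

\begin{proofof}{Theorem}{thm:rad}
Pass to a countable dense subclass $\FF$, and choose for each member an arrangement of $k$ hyperplanes and a base point.

First take $U_f=\operatorname{span}(v,w_1,\dots,w_k)$. Then $\kappa(f)=0$ by \eqref{eq:canon}, and Lemma~\ref{lem:grad} gives $\Rad_0(\FF)\le CL\sqrt{k/\min(n,d)}$. This settles the case $n\le d$.

Now let $n>d$ and $r=\lfloor\frac14\log_2n\rfloor\ge1$, so that $4^r\le\sqrt n$. Take $U_f$ from Proposition~\ref{prop:rigid}(i). Almost surely the $u_i$ satisfy the hypotheses of Proposition~\ref{prop:entropy}, with
\[
V\le Ck(d+\sqrt n)\log^3n.
\]
Given the $u_i$, the $\tau_i$ are independent and uniform on the unit spheres of the spaces $u_i^\perp$. Hence $\EE_\tau e^{\inn z\tau}\le e^{\|z\|^2/(2(d-1))}$ for all $z\in\R^{nd}$. Apply Dudley's integral to the normalized vectors $\kappa(f)/\|\kappa(f)\|$ together with $0$. Since $\|\kappa(f)\|\le L\sqrt n$,
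\[
\EE_\tau\sup_f\inn{\kappa(f)}\tau\le L\sqrt n\cdot\frac C{\sqrt d}\int_0^1\sqrt{V\log(2/\rho)}\,d\rho\le CL\sqrt{\frac{nV}d}.
\]
Lemma~\ref{lem:grad}, with $t=16k/r$, now gives
\[
\Rad_0(\FF)\le CL\sqrt k\,\Bigl(\frac1{d\log n}+\frac{\log^3n}n+\frac{\log^3n}{d\sqrt n}\Bigr)^{1/2}.
\]
The third term is at most a constant times the first. The better of our two bounds is $CL\sqrt{k/n_*}$.
\end{proofof}

\subsection{Proofs for Section~\ref{sec:scope}}

\begin{proofof}{Proposition}{prop:upper}
Let $b=8\lceil100\log n\rceil$. For suitable $c,C$, the hypotheses give $b\le d$ and $b^2\le k$. Fix $\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates, and write $x_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian.

\emph{The event.} We require $\|g_i\|\le2\sqrt d$ for all $i$, and in every block:
\begin{itemize}
\item[(a)] the sign vectors $s_i\in\{\pm1\}^b$ of the data satisfy $\inn{s_i}{s_{i'}}\le b/2$ for $i\ne i'$;
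\item[(b)] each $g_i$ has at most $b/8$ coordinates of absolute value below $1/20$.
\end{itemize}
A standard Gaussian is that small with probability less than $1/16$. By Gaussian concentration and Hoeffding's inequality, the total failure probability is at most
\[
ne^{-d/2}+dn^2e^{-b/8}+dne^{-b/128}\le1/n.
\]

\emph{One block.} Let $z_i\in\R^b$ be the part of $x_i$ in the block. Let $h_i$ be $1/b$ times the sum of the $b/4$ smallest absolute values of its coordinates. By (b), $h_i\ge1/(320\sqrt d)$. Define
\[
G(s)=\sum_i\frac{y_i}{h_i}\,\relu\Bigl(\frac{\inn s{s_i}}b-\frac34\Bigr),\qquad s\in[-1,1]^b.
\]
By (a), $\inn s{s_i+s_{i'}}\le\|s_i+s_{i'}\|_1=b+\inn{s_i}{s_{i'}}\le3b/2$ for $i\ne i'$. So at each point of the cube at most one ReLU is positive, and $G$ is $(320\sqrt d/b)$-Lipschitz in each coordinate.

Form the extension $\widehat G$ of \eqref{eq:lovasz}. It has at most $b^2$ kink hyperplanes, and by \eqref{eq:chain} its gradient has norm at most $320\sqrt{d/b}$. The product $\inn{z_i^t}{s_i}$ is the number of coordinates of $z_i$ exceeding $t$ in absolute value, and it is at least $\inn{z_i^t}{s_{i'}}$. Hence only the $i$-th ReLU can be positive at $z_i^t$. Its integral over $t$ is $h_i$, so $\widehat G(z_i)=y_i$.

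\emph{Averaging.} Let $f$ be the average of these functions over $T=\min(\lfloor d/b\rfloor,\lfloor k/b^2\rfloor)\ge1$ blocks. It interpolates the labels and has at most $Tb^2\le k$ kink hyperplanes. Gradients from different blocks are orthogonal, and $bT\ge\frac12\min(d,k/b)$. Therefore
\[
\Lip_{\R^d}(f)\le320\sqrt{\frac d{bT}}\le C\max\Bigl\{1,\sqrt{\frac{d\log n}k}\Bigr\}.
\]

\emph{Size.} Let $a_1\ge\dots\ge a_b$ be the sorted coordinates of the entrywise product of $s_i$ and $z\in\R^b$. For $t>0$, the integer $\relu(\inn{z^t}{s_i}-3b/4)$ counts the $j\in\{1,\dots,b/4\}$ with $-a_{b+1-j}\le t<a_{3b/4+j}$. Its integral over $t$ is
\[
\sum_{j=1}^{b/4}\relu\bigl(a_{3b/4+j}-\relu(-a_{b+1-j})\bigr).
\]
A sorting network computes this with $O(b^2)$ units, so $f$ needs $O(nTb^2)=O(nk)$ units.
\end{proofof}

\end{document}
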